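# Multi-level Dueling Bandits as a Partial Monitoring Game: A Sharp Threshold for Weak Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gajane and Urvoy showed that dueling bandits with win/tie/loss feedback form an easy partial monitoring game when utilities are binary. We determine how far the binary assumption can be relaxed when the learner receives the most favourable gain, the utility of the winner of its duel. With $K\ge3$ arms and $L$ equally spaced utility levels, the minimax regret against the best arm is bounded if $(L-3)(K-2)<2$, of order $T^{1/3}$ if $(L-3)(K-2)=2$, and linear otherwise. The threshold extends to arbitrary finite scales, and revealing the whole ranking does not move it. Three levels are therefore the most that can be handled for every $K$. For three levels, the regret against adaptive opponents is $\Theta(\min\{T,K^{2/3}T^{1/3},K^2\})$.

## 1. Introduction

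In a utility-based dueling bandit problem, the learner selects two arms and is told which is better, but is paid in utilities that it never sees. Gajane and Urvoy (2015) wrote this problem as a partial monitoring (PM) game. They proved that it is *easy* when utilities are binary and the learner earns the average of its two arms. Their proof rests on the fact that a difference of binary utilities equals its own sign. This fails as soon as there is a third level.

With the average gain, a third level already forces linear regret (Corollary 2). We therefore ask how many levels are possible under the most favourable rule: the learner earns the *better* of its two utilities and only has to match the best single arm. This criterion is called *weak regret*. A lower bound on it applies to every gain that lies between the two utilities.

Our main contribution is the exact answer. Let $\rho$ be the range of the utility scale divided by its smallest gap. Then sublinear weak regret is possible if and only if
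$$(\rho-2)(K-2)\le 2 .$$
The regret is bounded under strict inequality, and is $\Theta(T^{1/3})$ under equality. For example, five-star ratings give regret $\Theta(T^{1/3})$ with three arms and linear regret with four. For equally spaced levels we find the minimax regret up to universal constants, for every horizon and all numbers of arms and levels.

### 1.1 Dueling bandits and weak regret

For binary utilities and the average gain, REX3 has regret $O(\sqrt{KT\log K})$, and $\Omega(\sqrt{KT})$ is unavoidable (Gajane, Urvoy and Clérot, 2015). Weak regret is due to Yue et al. (2012). Chen and Frazier (2017) bound it independently of $T$ in stochastic problems with a Condorcet winner. Hilgendorf (2018) obtains $O(\sqrt{KT\log K})$ for adversarial utilities when the expected feedback is linear in the utility difference.

The closest upper bounds come from bandits with probing. Bhaskara et al. (2023) showed that the surplus of the better of two samples can pay for the instability of a regularized leader, an idea that we also use. Guan (2026) obtains the rate $\Theta(\min\{T,K\})$ for two probes with numerical feedback, and removes stochastic assumptions when the surplus is measured within the round. Binary duels reveal the numerical difference, so we regard the binary rate as known and prove it only for completeness.

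On the negative side, Liu et al. (2026) prove linear regret for ordinary online learning from rankings of adversarial utilities. The device of hiding different utilities behind the same rankings goes back to distortion in voting (Procaccia and Rosenschein, 2006). To our knowledge, the threshold, the critical rate and the three-level rate below are new.

### 1.2 Partial monitoring games

A finite PM game assigns a gain and a feedback symbol to each action and outcome. Up to logarithms, its minimax regret against the best *action* is of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ (Bartók et al., 2014). Other benchmarks can give other rates (Lattimore, 2022). Under the average gain, the best duel and the best arm earn the same amount. Under the winner's gain they need not, so the classification does not determine weak regret.

## 2. Multi-level dueling bandits as a partial monitoring game

There are $K\ge3$ arms. Utilities lie in a known finite set $V\subset\mathbb R$ with at least two elements. We normalize $V$ so that $\min V=0$ and its smallest gap is $1$, and we put
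$$\rho=\max V,\qquad \gamma=2-(\rho-2)(K-2).$$
We call $\gamma$ the *margin*. A scale of $L$ equally spaced levels has $\rho=L-1$. Every non-binary scale has $\rho\ge2$, with equality only for $\{0,1,2\}$.

In round $t$ the opponent chooses $m_t\in V^K$ while the learner chooses a duel $(I_t,J_t)$. The learner observes only the sign of $m_{t,I_t}-m_{t,J_t}$. The opponent may use the learner's earlier duels. The minimax weak regret is
$$W_T=\inf_{\text{learner}}\ \sup_{\text{opponent}}\ \max_k\ \mathbb E\sum_{t=1}^T\big(m_{t,k}-\max\{m_{t,I_t},m_{t,J_t}\}\big).$$

Write $w_{ab}=[\![m_a>m_b]\!]$ for the indicator that $a$ beats $b$. Let $\Delta$ be the probability simplex on the arms, $u$ its centre, and $e_a$ its vertices. Unmarked norms are Euclidean.

**The basic example.** Choose $v$ with $v,v+1\in V$. For a *hidden arm* $k$ and a *winner* $l$, define
$$m^{k,l}=\begin{cases}\rho e_l&\text{if } l=k,\\ v\mathbf 1+e_l&\text{if } l\ne k.\end{cases}\tag{1}$$
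Arm $l$ beats all the others, which tie. The ranking does not depend on $k$, but the hidden arm wins by $\rho$ whereas the other arms win by $1$.

| | $l=1$ | $l=2$ | $l=3$ |
|---|---|---|---|
| $k=1$ | $(4,0,0)$ | $(0,1,0)$ | $(0,0,1)$ |
| $k=2$ | $(1,0,0)$ | $(0,4,0)$ | $(0,0,1)$ |
| $k=3$ | $(1,0,0)$ | $(0,1,0)$ | $(0,0,4)$ |

*Figure 1: The outcomes (1) for three arms and five levels. Outcomes in the same column give identical feedback.*

## 3. Basic concepts: slack, scores and stability

Suppose that the hidden arm in (1) has law $p$, and that the duel contains $l$ with probability $x_l$. The learner breaks even against winner $l$ when $\rho p_l(1-x_l)\le(1-p_l)x_l$. It has a budget $\sum_l x_l\le2$ with which to meet these constraints. The next definition measures what is left over.

**Definition 1 (Slack).** For $p\in\Delta$, let
$$h_a=1+(\rho-1)p_a\in[1,\rho],\qquad \sigma(p)=2-\sum_a\frac{\rho p_a}{h_a}.$$

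**Lemma 1.** If $\rho\ge2$ and $\gamma\ge0$, then $\rho\le4$ and
$$\frac{\gamma}{2K}+\frac14\|p-u\|^2\ \le\ \sigma(p)\ \le\ \frac\gamma K+12\|p-u\|^2 .$$

*Proof.* We have $\rho\le2+2/(K-2)\le4$. For $h(x)=1+(\rho-1)x$ and $f(x)=\rho x/h(x)$, direct calculation gives
$$f(x)=f(y)+f'(y)(x-y)-\frac{\rho(\rho-1)(x-y)^2}{h(y)^2h(x)}.$$
Take $y=1/K$ and $x=p_a$, and sum over $a$. With $\kappa=K+\rho-1$, this gives
$$\sigma(p)=\frac\gamma\kappa+\frac{\rho(\rho-1)K^2}{\kappa^2}\sum_a\frac{(p_a-1/K)^2}{h_a}.$$
Now use $K\le\kappa\le2K$, $1\le h_a\le\rho$ and $2\le\rho\le4$. ∎

Observability asks for gain differences to be *equal* to linear combinations of signals. We replace this equality by an inequality. The use of biased estimates, with a sampling law that differs from the leader's distribution, follows Lattimore and Szepesvári (2020).

**Definition 2 (Scoring scheme).** A scoring scheme assigns to each $p\in\Delta$ with positive coordinates:

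- a law of the duel $(I,J)$ such that $q_{ab}=\mathbb P(\{I,J\}=\{a,b\})>0$ for all $a\ne b$;
- nonnegative numbers $A_{ab},B_{ab},S_{ab}$ for all $a\ne b$.

The *score* of an outcome is the vector $s=\sum_{a\ne b}w_{ab}(A_{ab}e_a-B_{ab}e_b)$. The scheme has *defect* $d$ if, for all $p$, $m$ and $k$,
$$m_k-\mathbb E\max\{m_I,m_J\}\le s_k-\langle p,s\rangle-\sum_{a\ne b}S_{ab}w_{ab}+d.\tag{2}$$

A scheme and a regularizer $\Psi$ define a learner. In round $t$ it computes the maximizer $p_t$ over $\Delta$ of
$$F_t(p)=\Big\langle p,\sum_{\tau<t}\hat s_\tau\Big\rangle-\Psi(p),$$
and draws a duel from the law assigned to $p_t$. After a tie it sets $\hat s_t=0$. If it sees $a$ beat $b$, it sets
$$\hat s_t=y^{ab}:=(A_{ab}e_a-B_{ab}e_b)/q_{ab}.$$

We take $\Psi$ to be either $\Psi_0$ or $\Psi_0+\Psi_1$, where, for parameters $\eta,\delta>0$,
$$\Psi_0(p)=-\frac2\eta\sum_a\sqrt{p_a},\qquad \Psi_1(p)=\frac1\eta\sum_a\omega\Big(\frac{|p_a-1/K|}{\delta}\Big),\qquad\omega(r)=r-\ln(1+r).$$
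Here $\Psi_0$ is the regularizer behind INF (Audibert and Bubeck, 2009), and $\omega$ is the standard function from the theory of self-concordance (Nesterov, 2004). The role of $\Psi_1$ is to slow the learner near $u$, where the slack is smallest.

Both regularizers are minimized at $u$. Their increases from $u$ to $e_k$ are at most $2\sqrt K/\eta$ and $2/(\eta\delta)$ respectively. The infinite slope of $\Psi_0$ at zero keeps every coordinate of $p_t$ positive.

**Definition 3 (Stability).** With $D_\Psi$ the Bregman divergence of $\Psi$, let
$$\operatorname{St}(p,y)=\sup_{p'\in[0,\infty)^K}\{\langle p'-p,y\rangle-D_\Psi(p',p)\}.$$

The next two lemmas are the standard regularized-leader analysis in this notation.

**Lemma 2.** Suppose that a scheme has defect $d$ and that, for all $p$ and $m$,
$$\sum_{a\ne b}w_{ab}\big(q_{ab}\operatorname{St}(p,y^{ab})-S_{ab}\big)\le d'.$$
Then $W_T\le\Psi(e_1)-\Psi(u)+(d+d')T$.

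*Proof.* Since $p_t$ is an interior maximizer, $F_t(p)=F_t(p_t)-D_\Psi(p,p_t)$ on $\Delta$. Hence
$$F_{t+1}(p_{t+1})-F_t(p_t)\le\langle p_t,\hat s_t\rangle+\operatorname{St}(p_t,\hat s_t).$$
Summing and using $F_{T+1}(p_{T+1})\ge F_{T+1}(e_k)$ gives
$$\sum_t\langle e_k-p_t,\hat s_t\rangle\le\Psi(e_k)-\Psi(u)+\sum_t\operatorname{St}(p_t,\hat s_t).$$
Given the past and $m_t$, the mean of $\hat s_t$ is the score of $m_t$. The mean of the stability term is $\sum_{a\ne b} w_{ab}q_{ab}\operatorname{St}(p_t,y^{ab})$. Take expectations and apply (2). ∎

**Lemma 3.** Let $\ell_a=\delta+|p_a-1/K|$.

(a) For either choice of $\Psi$, if $\eta\sqrt{p_a}\,y_a\le\frac12$ for all $a$, then $\operatorname{St}(p,y)\le2\eta\sum_ap_a^{3/2}y_a^2$.

(b) For $\Psi=\Psi_0+\Psi_1$, if $\eta\ell_a|y_a|\le\frac12$ for all $a$, then $\operatorname{St}(p,y)\le\eta\sum_a\ell_a^2y_a^2$.

*Proof.* Bregman divergences are additive and nonnegative. We may therefore keep only one regularizer and treat each coordinate separately.

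(a) Put $\theta=\sqrt{p'_a}-\sqrt{p_a}$. With $\Psi_0$, coordinate $a$ contributes
$$y_a(2\sqrt{p_a}\,\theta+\theta^2)-\frac{\theta^2}{\eta\sqrt{p_a}}\le2\sqrt{p_a}\,y_a\theta-\frac{\theta^2}{2\eta\sqrt{p_a}}\le2\eta p_a^{3/2}y_a^2 .$$

(b) The second derivative of $x\mapsto\omega(|x-1/K|/\delta)$ is $(\delta+|x-1/K|)^{-2}$, which is at least $(\ell_a+|x-p_a|)^{-2}$. Integrating twice shows that its Bregman divergence is at least $\omega(|p'_a-p_a|/\ell_a)$. With $\theta=\eta\ell_a|y_a|\le\frac12$, coordinate $a$ contributes at most
$$\frac1\eta\sup_{r\ge0}\{\theta r-\omega(r)\}=\frac{-\theta-\ln(1-\theta)}\eta\le\frac{\theta^2}\eta.\qquad∎$$

## 4. Dueling bandits in a weak regret hierarchy

This section states the results and proves the lower bounds. The matching algorithms are in Section 5.

**Theorem 1 (Classification of utility scales).** Let $|V|\ge3$. Up to positive factors that depend only on $K$, for every $T\ge1$,
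$$W_T\asymp\begin{cases}\min\{T^{1/3},\gamma^{-1/2}\}&\text{if }\gamma>0,\\ T^{1/3}&\text{if }\gamma=0,\\ T^{1/3}+|\gamma|T&\text{if }\gamma<0.\end{cases}$$
The lower bounds hold for outcome sequences fixed in advance, even if the learner sees the ranking of all arms after each round.

*Proof of the lower bounds.* Fix a learner whose weak regret is at most $M$ on every fixed sequence. We choose winners $l_1,l_2,\dots$ inductively and use the outcomes (1).

Given the earlier winners, let $x_l$ be the probability that the next duel contains $l$. It does not depend on the hidden arm, and $\sum_lx_l\le2$. We choose the next winner from these probabilities, so the sequence does not depend on the learner's random draws.

Let $R_k$ be the expected regret so far against arm $k$ *when $k$ is the hidden arm*. Choosing winner $l$ adds $\rho(1-x_l)$ to $R_l$ and subtracts $x_l$ from every other coordinate. That is,
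$$R\leftarrow R+g_le_l-x_l\mathbf 1,\qquad g_l=\rho-(\rho-1)x_l\in[1,\rho].\tag{3}$$
Any prefix can be completed by all-zero outcomes, which add no regret. Hence
$$R_k\le M\quad\text{for all }k,\text{ at all times up to }T.\tag{4}$$

*Step 1: the linear term.* Always choose a winner with $x_l\le2/K$. Then $\Sigma=\sum_kR_k$ grows in each round by at least
$$\rho-\frac{2(K+\rho-1)}K=-\frac\gamma K .$$
Thus $M\ge-\gamma T/K^2$. The first round alone gives $M\ge\rho(1-2/K)\ge1/3$. After replacing $M$ by $3M$, we may assume below that $M\ge1$.

*Step 2: the case $\gamma\ge0$.* We show that either $\gamma M^2>160^{-2}$ or $T\le12800K^2M^3$, which gives the claimed bound. Suppose that $\gamma M^2\le160^{-2}$, and start a new sequence of winners. Put
$$\beta=\frac1{800KM^2},\qquad z=R-\Sigma u,\qquad\Phi=\Sigma+\frac\beta2\|z\|^2 .$$
We maintain $\|z\|\le2KM$ while increasing $\Phi$ by at least $\beta/8$ per round. Initially $z=0$ and $\Phi=0$.

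The coordinates of $z$ sum to zero and $\beta\|z\|\le1$. So $p=u+\beta z/K$ belongs to $\Delta$, and $\|p-u\|\le2\beta M$. By (3), choosing $l$ adds $g_l(e_l-u)$ to $z$. It therefore increases $\Phi$ by
$$g_l(1+\beta z_l)-Kx_l+\frac\beta2g_l^2\Big(1-\frac1K\Big)\ \ge\ Kh_l\Big(\frac{\rho p_l}{h_l}-x_l\Big)+\frac\beta3 .$$
The quantities $\rho p_l/h_l-x_l$ sum to at least $-\sigma(p)$. Choose an $l$ for which this quantity is at least $-\sigma(p)/K$. By Lemma 1 and $h_l\le4$, the increase is at least
$$\frac\beta3-4\sigma(p)\ \ge\ \frac\beta3-\frac{4\gamma}K-192\beta^2M^2\ \ge\ \frac\beta3-\frac\beta8-\frac\beta{12}=\frac\beta8 .$$

It remains to restore the bound on $z$. After the step, $\|z\|\le2KM+4\le4KM$. Since $\Phi\ge0$, we get $-\Sigma\le8\beta K^2M^2\le KM$. The vector $z$ is the orthogonal projection of $R-M\mathbf 1$ onto $\mathbf 1^\perp$. By (4),
$$\|z\|\le\|R-M\mathbf 1\|_1=KM-\Sigma\le2KM .$$

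After $T$ rounds we have $\beta T/8\le\Phi\le KM+2\beta K^2M^2\le2KM$. This gives $T\le12800K^2M^3$.

*Step 3: the term $T^{1/3}$ when $\gamma<0$.* Replace $\rho$ in (3) by $\rho_*=2+2/(K-2)<\rho$. This can only decrease each $R_k$, so (4) still holds. Step 2 now applies with margin zero. ∎

The only non-binary scale with $\gamma\ge0$ for every $K$ is $\{0,1,2\}$. For this scale we also determine the dependence on $K$.

**Theorem 2 (Three levels).** For $V=\{0,1,2\}$, up to universal constants,
$$W_T\asymp\min\{T,\ K^{2/3}T^{1/3},\ K^2\}.$$

*Proof of the lower bound.* We use two opponents.

*Short horizons.* Draw $k$ uniformly and play $e_k$ in every round. The learner sees only ties until it selects $k$. With probability at least $1/3$, it misses $k$ throughout the first $\min\{T,\lfloor K/3\rfloor\}$ rounds. No round has negative regret against $k$, so
$$W_T\ge\min\{T,K\}/15.\tag{5}$$
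This argument also applies to $V=\{0,1\}$.

*Long horizons.* Let $C=6\cdot10^6$ and $n=\min\{T,\lfloor K^4/C\rfloor\}$. If $n<K$, then either $T<K$ or $K^3<C$, and (5) suffices. So assume $n\ge K$, and put
$$\varepsilon=\Big(\frac K{128n}\Big)^{1/3},\qquad\varepsilon'=\varepsilon+2\varepsilon^2,\qquad H=\Big\lceil\frac{8n}K\Big\rceil .$$
Then $36/K\le\varepsilon\le1/5$ and $H\le9n/K\le n/2$.

In each round, draw a fresh set $U$ by including the arms independently.

- Under $\mathbb P_0$, each arm is included with probability $\varepsilon$, and the outcome is $\mathbf 1_U$.
- Under $\mathbb P_k$, arm $k$ is included with probability $\varepsilon'$ instead. The outcome is $2\cdot\mathbf 1_U$ if $k\in U$, and $\mathbf 1_U$ otherwise.

In both cases the feedback is that of $\mathbf 1_U$.

Let $N_k$ count the duels that contain $k$ in the first $n$ rounds, and choose $k$ with $\mathbb E_0N_k\le2n/K$. We change measure as in Auer et al. (2002). By the chain rule and data processing, the relative entropy between the learner's $n$-round histories under $\mathbb P_0$ and $\mathbb P_k$ is at most
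$$\mathbb E_0N_k\cdot\operatorname{kl}(\varepsilon,\varepsilon')\le\frac{2n}K\cdot\frac{(\varepsilon'-\varepsilon)^2}{\varepsilon'(1-\varepsilon')}\le\frac{16n\varepsilon^3}K=\frac18 .$$
Markov's and Pinsker's inequalities give $\mathbb P_k(N_k\ge H)\le\frac14+\frac14$.

The opponent follows $\mathbb P_k$ until $n$ rounds have passed or $H$ duels have contained $k$. After that it plays the zero outcome. Consider a round before it stops.

- If the duel contains $k$, the conditional expected regret against $k$ is at least $-\varepsilon$.
- Otherwise, let $\pi\ge(1-\varepsilon)^2$ be the probability that the duel misses $U$. The conditional expected regret against $k$ is
$$2\varepsilon'\pi-(1-\varepsilon')(1-\pi)\ \ge\ 3\varepsilon^2-3\varepsilon^3+2\varepsilon^4\ \ge\ 2\varepsilon^2 .$$

There are at most $H$ rounds of the first kind. With probability at least $\frac12$, there are at least $n-H\ge n/2$ rounds of the second kind. The regret is therefore at least
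$$\frac{\varepsilon^2n}2-\frac{9\varepsilon n}K\ \ge\ \frac{\varepsilon^2n}4\ \ge\ \frac{K^{2/3}n^{1/3}}{102}.$$
By the choice of $n$, this has order $\min\{K^{2/3}T^{1/3},K^2\}$. ∎

**Corollary 1 (Equally spaced levels).** For $V=\{0,\dots,L-1\}$, the following orders hold up to universal constants.

| Arms and levels | $W_T$ |
|---|---|
| $L=2$ | $\min\{T,K\}$ |
| $L=3$ | $\min\{T,K^{2/3}T^{1/3},K^2\}$ |
| $(K,L)=(3,4)$ | $1$ |
| $(K,L)=(3,5)$ or $(4,4)$ | $T^{1/3}$ |
| all other cases | $LT$ |

*Proof.* The first row follows from (5) and the remark in Section 5.2. The second is Theorem 2. The next two follow from Theorem 1, since there $K\le4$.

For the last row, run Step 1 using only the first $K'=\min\{K,5\}$ arms as winners and hidden arms. It gives
$$W_T\ge\frac{(\rho-2)(K'-2)-2}{K'^2}\,T\ge\frac{\rho T}{75},$$
because $\rho\ge5,4,3$ for $K'=3,4,5$ respectively. The bound $W_T\le\rho T$ is trivial. ∎

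**Corollary 2 (Limits of the binary theorem).** Let a duel earn $\lambda\max\{m_I,m_J\}+(1-\lambda)\min\{m_I,m_J\}$, where $\lambda\in[\frac12,1]$. Sublinear regret against the best arm is achievable for every $K$ if and only if either $V=\{0,1\}$, or $V=\{0,1,2\}$ and $\lambda=1$.

*Proof.* Redefine $x_l$ as $\mathbb P(I=J=l)+\lambda\,\mathbb P(\text{exactly one of }I,J\text{ is }l)$. Then (3) still holds, and $\sum_lx_l\le2\lambda$. Choosing the smallest $x_l$ makes $\Sigma$ grow by at least $\rho-2\lambda(K+\rho-1)/K$ per round. This is positive for large $K$ whenever $\rho>2\lambda$. For $\lambda=\frac12$ it is positive for every $K$ once $\rho>1$.

Two cases remain. Three levels with $\lambda=1$ are covered by Theorem 2. For binary utilities the gain is at least the average gain. There it suffices to draw $I$ and $J$ from two copies of Exp3, fed with $m_I-m_J$ and $m_J-m_I$ (Ailon et al., 2014). ∎

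## 5. Algorithms that attain the lower bounds

### 5.1 Arbitrary scales

*Proof of the upper bounds in Theorem 1.* Suppose first that $\gamma\ge0$, so that $2\le\rho\le4$. Write $\sigma=\sigma(p)\ge0$.

*The duel.* Let $Z=\sum_bp_bh_b\in[1,\rho]$. Draw $I=b$ with probability $\alpha_b=p_bh_b/Z$. Then draw $J\ne I$ according to
$$\mathbb P(J=a\mid I=b)=p_a\Big(\frac\rho{h_a}-\frac1{h_b}\Big)+\frac\sigma{K-1}.\tag{6}$$
These numbers are nonnegative, because $\rho/h_a\ge1\ge1/h_b$. By the definition of $\sigma$, their sum over $a\ne b$ is $2-(\rho p_b+1-p_b)/h_b=1$. Put $Q_{ba}=\mathbb P(I=b,J=a)$.

*The scores.* For any arms $i,j,k$,
$$m_k-\max\{m_i,m_j\}=(m_k-m_i)_+-(m_i-m_k)_+-(m_j-m_i)_+ .$$
Every positive difference lies in $[1,\rho]$, and the first and third terms cancel when $j=k$. Hence
$$m_k-\max\{m_i,m_j\}\le\rho w_{ki}-w_{ik}-w_{ji}-(\rho-1)[\![j=k]\!]w_{ki}.\tag{7}$$
Take $A_{ab}=\rho\alpha_b-(\rho-1)Q_{ba}$ and $B_{ab}=\alpha_a$. At $(i,j)=(I,J)$, the right side of (7) has expectation $s_k-\sum_{a\ne b}Q_{ba}w_{ab}$. So (2) holds with $d=0$ and
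$$S_{ab}=Q_{ba}-p_aA_{ab}+p_bB_{ab}=h_aQ_{ba}-\rho p_a\alpha_b+p_b\alpha_a=\frac{h_a\alpha_b\sigma}{K-1}\ge\frac{\alpha_b\sigma}K .$$
The last equality uses (6) and the identity $\alpha_bp_ah_a/h_b=p_b\alpha_a$.

*Stability.* Use $\Psi=\Psi_0+\Psi_1$ with
$$\eta=2^{-14}K^{-6},\qquad\delta=\max\{\sqrt\gamma,T^{-1/3}\}\le\sqrt2 .$$
Note that $0\le A_{ab}\le4\alpha_b$, $B_{ab}\le1$ and $p_b\le4\alpha_b$. There are two cases.

- **Some coordinate of $p$ is below $1/(2K)$.** Lemma 1 gives $\sigma\ge1/(16K^2)$. Hence $S_{ab}\ge\alpha_b/(16K^3)$ and, by (6), $q_{ab}\ge(\alpha_a+\alpha_b)/(16K^3)$. Thus $\|y^{ab}\|_\infty\le64K^3$, and Lemma 3(a) applies:
$$q_{ab}\operatorname{St}(p,y^{ab})\le128\eta K^3(p_aA_{ab}+p_bB_{ab})\le2^{10}\eta K^3\alpha_b\le S_{ab}.$$

- **All coordinates of $p$ are at least $1/(2K)$.** If $h_a\le h_b$, then (6) gives $Q_{ba}\ge p_ap_b(\rho-1)/Z\ge p_ap_b/2$. One of the two orderings of each pair satisfies this condition, so $q_{ab}\ge1/(8K^2)$. Thus $\|y^{ab}\|_\infty\le32K^2$. Since $\ell_a\le3$ and $\ell_a^2\le2\delta^2+2\|p-u\|^2$, Lemma 3(b) gives
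$$q_{ab}\operatorname{St}(p,y^{ab})\le2^9\eta K^2(\delta^2+\|p-u\|^2)\le\frac{\delta^2+\|p-u\|^2}{16K^3}.$$
On the other hand, $\alpha_b\ge1/(8K)$ and Lemma 1 give $S_{ab}\ge(\gamma+\|p-u\|^2)/(16K^3)$.

Lemma 2 therefore applies with $d'=\delta^2-\gamma$. Our choice of $\delta$ ensures $d'T\le1/\delta$, so
$$W_T\le\frac{2\sqrt K}\eta+\frac2{\eta\delta}+\frac1\delta=O_K\big(\min\{T^{1/3},\gamma^{-1/2}\}\big).$$

If $\gamma<0$, run the same learner with $\rho_*=2+2/(K-2)$ in place of $\rho$, and hence with margin zero. Inequality (7) then holds with an added error of at most $\rho-\rho_*=|\gamma|/(K-2)$. Taking this error as the defect gives $W_T=O_K(T^{1/3}+|\gamma|T)$. ∎

### 5.2 Three levels

*Proof of the upper bound in Theorem 2.* A distribution in a subscript of $w$ denotes averaging. For example, $w_{pk}=\sum_ap_aw_{ak}$ and $w_{up}=\frac1K\sum_{a,b}p_bw_{ab}$.

On $\{0,1,2\}$ we have, for all $i,j,k$,
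$$m_k-\max\{m_i,m_j\}\le w_{ki}+w_{kj}-w_{ij}-w_{ji}-w_{ik}w_{jk}.\tag{8}$$
If $m_i=m_j$, this says $m_k-m_i\le2w_{ki}-w_{ik}$, which is clear. Otherwise assume $m_i>m_j$ by symmetry, and consider the four cases
$$m_k>m_i,\qquad m_j<m_k\le m_i,\qquad m_k=m_j,\qquad m_k<m_j .$$
The right side of (8) equals $1,0,-1,-2$ respectively, and the left side is at most the same value.

*The duel.* Fix $\xi\in(0,\frac14]$ and draw $I\sim p$. With probability $\xi$, draw $J\sim u$. Otherwise draw $J'\sim p$, and let $J=J'$ unless $J'=I$, in which case draw $J\sim p$ afresh. All draws are independent. For $a\ne b$,
$$q_{ab}\ge p_ap_b+\xi(p_a+p_b)/K.\tag{9}$$

*The scores.* In the first branch, the regret against $k$ is at most $2w_{kI}-w_{JI}$. Its mean is $2w_{kp}-w_{up}$.

In the second branch, $\max\{m_I,m_J\}\ge\max\{m_I,m_{J'}\}+[\![J'=I]\!]w_{JI}$. Applying (8) to $(I,J')$ bounds the expected regret by
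$$2w_{kp}-2w_{pp}-X_k,\qquad\text{where } X_k=(w_{pk})^2+\sum_ip_i^2w_{pi}.$$

We bound $X_k$ in two ways. First, $X_k\ge(w_{pk})^2\ge4\xi w_{pk}-4\xi^2$. Second, the inequality $w_{jk}\le w_{ji}+w_{ik}$ gives
$$X_k\ge\sum_ip_i^2(w_{ik}+w_{pi})\ge w_{pk}\sum_ip_i^2\ge\frac{w_{pk}}K .$$
Thus $X_k\ge4\xi w_{pk}-d$, where we may take $d=4\xi^2$ for any $\xi$, and $d=0$ for $\xi=1/(4K)$.

Combining the branches and using $4\xi(1-\xi)\ge3\xi$ gives
$$m_k-\mathbb E\max\{m_I,m_J\}\le(2w_{kp}-3\xi w_{pk})-(2-3\xi)w_{pp}-\xi(w_{pp}+w_{up})+d .$$
This is (2) with
$$A_{ab}=2p_b,\qquad B_{ab}=3\xi p_a,\qquad S_{ab}=\xi p_b(p_a+1/K).$$

*Stability.* Use $\Psi=\Psi_0$ with $\eta=\xi/(8\sqrt K)$. The following calculation needs only (9) and $\xi\le\frac12$. By (9), $q_{ab}$ is at least each of
$$p_ap_b,\qquad2p_b\sqrt{\xi p_a/K},\qquad2p_a\sqrt{\xi p_b/K}.$$
The second bound gives $\eta\sqrt{p_a}A_{ab}/q_{ab}\le\sqrt\xi/8$, so Lemma 3(a) applies. The first and third bounds then give
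$$q_{ab}\operatorname{St}(p,y^{ab})\le8\eta\sqrt{p_a}\,p_b+9\eta\sqrt K\xi^{3/2}p_ap_b\le8\eta\sqrt K\,p_b\Big(p_a+\frac1K\Big)=S_{ab}.$$
Here we used $2\sqrt{p_a}\le\sqrt K(p_a+1/K)$ and $9\xi^{3/2}\le4$. Lemma 2 now yields
$$W_T\le16K/\xi+dT .$$

The choice $\xi=1/(4K)$ gives $W_T\le64K^2$. For $T\ge128K$, the choice $\xi=(2K/T)^{1/3}$ gives $W_T\le20K^{2/3}T^{1/3}$. Finally, $W_T\le2T$ always holds, and this is at most $51K^{2/3}T^{1/3}$ when $T<128K$. ∎

**Remark (Two levels).** For $V=\{0,1\}$, draw $I\sim p$ and $J\sim(p+u)/2$ independently. The regret against $k$ equals $w_{kI}-w_{Ik}-w_{JI}$. So (2) and (9) hold with $\xi=\frac12$, $d=0$, $A_{ab}=p_b$, $B_{ab}=p_a$ and the same $S_{ab}$. These values of $A_{ab}$ and $B_{ab}$ are smaller than those in the stability calculation, so $W_T\le32K$.

Table 1 places these results beside earlier ones.

| Result | Feedback | Gain | Regret |
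|---|---|---|---|
| Gajane and Urvoy (2015); REX3 | sign, two levels | average | $\tilde\Theta(\sqrt{KT})$ |
| Hilgendorf (2018) | linear link | winner | $O(\sqrt{KT\log K})$ |
| Guan (2026) | numerical | winner | $\Theta(\min\{T,K\})$ |
| Theorem 2 | sign, three equally spaced levels | winner | $\Theta(\min\{T,K^{2/3}T^{1/3},K^2\})$ |
| Theorem 1 | sign, any finite non-binary scale | winner | $\Theta(1)$, $\Theta(T^{1/3})$ or $\Theta(T)$ |

*Table 1: Regret against the best single arm with two arms per round.*

## 6. Conclusion

Keeping the winner of a duel compensates for not seeing utilities exactly when $(\rho-2)(K-2)\le2$. Beyond this threshold, no algorithm has sublinear regret, even if it observes full rankings. On the threshold the regret is $\Theta(T^{1/3})$.

Two questions remain open. First, the constants in Theorem 1 depend polynomially on $K$, and for unequally spaced scales we have not determined this dependence. Second, the long-horizon opponent in Theorem 2 uses the learner's past duels to decide when to stop. For three levels and sequences fixed in advance, our bounds place the worst-case weak regret over all horizons only between $\Omega(K)$ and $O(K^2)$.

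## Appendix: Notation table

| Notation | Description |
|---|---|
| $K,T,L$ | numbers of arms, rounds and equally spaced levels |
| $V,\rho$ | utility scale and its range, with smallest gap $1$ |
| $\gamma$ | margin $2-(\rho-2)(K-2)$ |
| $W_T$ | minimax weak regret |
| $w_{ab}$ | indicator that arm $a$ beats arm $b$ |
| $\Delta,u$ | simplex on the arms and uniform distribution |
| $\sigma(p)$ | slack of $p$ |
| $q_{ab}$ | probability of the duel $\{a,b\}$ |
| $A_{ab},B_{ab},S_{ab}$ | winner's score, loser's penalty and surplus |
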